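\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}_N}
\newcommand{\cE}{\mathcal E}
\newcommand{\be}{\mathbf e}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\SI}{$\mathcal{SI}$}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\title{Optimal PAC, oracle and parameter estimation bounds\\
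for stable nonlinear state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stable nonlinear predictors with $d$ parameters, learned from one trajectory
of length $N$, Petreczky, Leth, Luk\'acs and Dar\'oczy recently proved a PAC
bound of order $D\ln N/\sqrt N$, where $D=d+\ln(1/\delta)$. Under a quadratic
growth condition they obtained the same order for the squared parameter error.
We determine the optimal orders in their setting. The generalization gap is of
order $\sqrt{D/N}$. Under quadratic growth, the excess risk and the squared
parameter error of prediction error minimization are of order $(D/N)\ln(N/D)$.
This logarithm cannot be removed: for one fixed model class, and already for
i.i.d.\ data, every estimator incurs it. The upper and lower bounds match in
$N$, $d$, $\delta$ and the memory time of the system. The upper bounds require
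neither realizability nor differentiability, and they extend to unbounded data.
For linear and bilinear systems we obtain bounds without logarithms from four
moments of the noise.
\end{abstract}

\section{Introduction}

A model fitted to a single trajectory can be judged by how well it predicts and
by how close it is to the best model in its class. Statistical learning measures
the first through \emph{generalization bounds}, which compare true and empirical
errors, and \emph{oracle bounds}, which compare the true error of the fitted
model with the smallest possible one. System identification also needs the
second, a bound on the \emph{parameter estimation error}.

Petreczky, Leth, Luk\'acs and Dar\'oczy \cite{PLLD} derived all three bounds for
prediction error minimization (PEM) over a wide class of stable nonlinear
state-space models. Their parameter error decays like $\sqrt{\ln N}/N^{1/4}$,
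well short of the classical $N^{-1/2}$, and their data must be bounded. They
name both limitations as open directions. It is natural to expect that a finer
analysis would recover $N^{-1/2}$. We show that the correct rate is
$\sqrt{\ln N/N}$.

\medskip\noindent\textbf{Contribution.}
The table shows the dependence on the sample size $N$ and on
$D=d+\ln(1/\delta)$, where $d$ is the number of parameters and $\delta$ is the
failure probability. The last two rows assume that the true error grows
quadratically around its minimizer.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Upper bound in \cite{PLLD} & Upper and lower bound here\\
\midrule
Generalization gap & $D\ln N/\sqrt N$ & $\sqrt{D/N}$\\
Excess risk & $D\ln N/\sqrt N$ & $(D/N)\ln(eN/D)$\\
Squared parameter error & $D\ln N/\sqrt N$ & $(D/N)\ln(eN/D)$\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:pac} sharpens the main theorem of \cite{PLLD} and removes its
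volume condition on the parameter set. It replaces boundedness by a moment
condition, and it has a local form, from which the fast rates follow
(Theorem~\ref{thm:oracle}). Theorem~\ref{thm:lower} gives the lower bounds,
which hold for all estimators. It also exhibits a single system, satisfying
every assumption of \cite{PLLD}, on which PEM is not $\sqrt N$-consistent.
Section~\ref{sec:linear} treats linear and bilinear systems. The lemmas are
proved in the Appendix.

\medskip\noindent\textbf{Related work.}
The bound of \cite{PLLD} rests on the PAC-Bayesian inequality of \cite{Eringis}.
For linear systems with sub-Gaussian noise and quadratic loss, \cite{PAL} gives
a PAC-Bayesian bound of order $(\ln N)^{3/2}/\sqrt N$.

Fast rates are known for the quadratic loss under further hypotheses.
Ziemann and Tu \cite{ZT} assume realizability, meaning that the model class
contains the conditional mean. Stamouli, Ziemann and Pappas \cite{SZP} obtain
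the order $d/N$ for realizable, twice differentiable models. Ziemann, Tu, Pappas
and Matni \cite{ZTPM} treat convex or realizable classes and $\beta$-mixing
data. These works measure dependence in total variation, which stability alone
does not control \cite{Andrews}. Our lower bound shows that the order $1/N$ does
not extend to the setting of \cite{PLLD}.

Our dependence coefficients are a variant of those of Wu \cite{Wu}. Splitting a
sum into an $m$-dependent part and reversed martingales is a known device
\cite{LXW,PR}. The closest maximal inequalities are those of Phandoidaen and
Richter \cite{PR}, which cover more general function classes. Under exponential
forgetting, their seminorm charges $r\ln(1/r)$ for an increment of size $r$,
which leads to the order $\ln^2N/N$. We obtain $r\sqrt{\ln(1/r)}$ and show that
the resulting rate is optimal. A modulus of this form is familiar for
geometrically $\beta$-mixing sequences \cite{DMR}. Chaining and peeling
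\cite{VW}, the reduction to testing \cite{Tsybakov}, the sensitivity of a
majority vote to bias \cite{ODonnell}, and the storage of a symbol sequence in a
Cantor set \cite{SS} are classical. To our knowledge, the lower bound built from
these tools is new.

\medskip\noindent\textbf{Notation.}
Random vectors are bold. We write $\|\cdot\|$ for the Euclidean and induced
matrix norms, $|\cdot|_q$ for the $\ell_q$ norm of a vector, and $\|\cdot\|_p$
for the $L^p$ norm of a random variable. $\Lip(f)$ is the Lipschitz constant of
$f$ with respect to the parameter $\theta$. We put $x_+=\max\{x,0\}$ and
$\ln_+x=(\ln x)_+$. The letters $c,C$ denote positive absolute constants whose
values may change.

\section{Problem Formulation}

The outputs and inputs $\bw(t)=(\by(t),\bu(t))$, $t\in\mathbb Z$, form the
steady-state response of an unknown system to i.i.d.\ noise $\be$:
\begin{equation}\label{eq:gen}
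 \bs(t+1)=f_g(\bs(t),\be(t)),\qquad \bw(t)=g_g(\bs(t),\be(t)).
\end{equation}
Let $\Theta\subset\R^d$ be compact, with diameter at most $R>0$. A parameter
$\theta\in\Theta$ defines the predictor
\begin{equation}\label{eq:pred}
 \hat\bs(t+1)=\hat f(\hat\bs(t),\bw(t),\theta),\qquad
 \hat\by(t)=\hat g(\hat\bs(t),\bu(t),\theta).
\end{equation}
Its steady-state output is $\hat\by_\theta(t)$. Its output when started at time
$0$ from the state $\hat s_0(\theta)$ is $\hat\by_\theta(t\mid0)$. The maps
$\hat f,\hat g,\hat s_0$ and the loss function $\ell$ are continuous. Put
$\ell_t(\theta)=\ell(\by(t),\hat\by_\theta(t))$. The true error, the empirical
error and its steady-state version are
\[
 \cL(\theta)=\E\,\ell_0(\theta),\qquad
 \hL(\theta)=\frac1N\sum_{t=0}^{N-1}\ell(\by(t),\hat\by_\theta(t\mid0)),\qquad
 V_N(\theta)=\frac1N\sum_{t=0}^{N-1}\ell_t(\theta).
\]
Let $\theta_*$ minimize $\cL$, and let $\cE(\theta)=\cL(\theta)-\cL(\theta_*)$
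be the excess risk. PEM returns a measurable minimizer $\hat\theta_N$ of $\hL$.
We seek the optimal high-probability bounds on $\sup_\Theta|\cL-\hL|$,
$\cE(\hat\theta_N)$ and $\|\hat\theta_N-\theta_*\|^2$.

\section{Class of Dynamical Systems}

We recall the stability notion of \cite[Definition 3.1]{PLLD}. Consider a system
$s(t+1)=f(s(t),v(t))$, $y(t)=g(s(t),v(t))$ with a compact state set, bounded
input and output sets, and $f(0,0)=0$, $g(0,0)=0$.

\begin{definition}[Class \SI]
The system is of class \SI{} with constants $(C_0,\tau,L,L_1,L_2)$, where
$0\le\tau<1$, if the following hold. Each input on $\mathbb Z$ has exactly one
state trajectory on $\mathbb Z$, called the steady state. Any two trajectories
satisfy, for $t\ge t_0$,
\begin{equation}\label{eq:iss}
 \|s(t)-s'(t)\|\le C_0\tau^{t-t_0}\|s(t_0)-s'(t_0)\|
 +L\sum_{k=1}^{t-t_0}\tau^{k-1}\|v(t-k)-v'(t-k)\|.
\end{equation}
Finally, $\|g(s,v)-g(s',v')\|\le L_1\|s-s'\|+L_2\|v-v'\|$.
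\end{definition}

Letting $t_0\to-\infty$ shows that steady-state outputs satisfy
\begin{equation}\label{eq:gain}
 \|y(t)-y'(t)\|\le\sum_{k\ge0}\alpha_k\|v(t-k)-v'(t-k)\|,\qquad
 \alpha_0=L_2,\quad \alpha_k=L_1L\tau^{k-1}\ \ (k\ge1).
\end{equation}
We call $\Gamma=\sum_k\alpha_k=L_2+L_1L/(1-\tau)$ the gain of the system.

\section{Assumptions on Data and Predictors}

The first assumption collects Assumptions 4.1--4.3 of \cite{PLLD}.

\begin{assumption}[Bounded stable systems]\label{as:si}
The generator \eqref{eq:gen} is of class \SI{} with rate $\tau_g$ and gain
$\Gamma_g$, and $\|\be(t)\|\le C_e$. The predictor \eqref{eq:pred}, regarded as
a system with input $(w,\theta)$ and state set $\mathbb S$, is of class \SI{}
with constants $(\bar C_0,\bar\tau,\bar L,\bar L_1,\bar L_2)$ and gain
$\bar\Gamma$. The map $\hat s_0$ is Lipschitz, $\hat f(0,0,\theta)=0$ and
$\hat g(0,0,\theta)=0$. The loss is $L_\ell$-Lipschitz in each argument.
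\end{assumption}

Our upper bounds need less, and the weaker condition makes sense for unbounded
data. Suppose that $\ell_t(\theta)$ is a fixed measurable function of $\theta$
and $(\be(t),\be(t-1),\dots)$. By integrating out the older noise values, define
\[
 \ell_t^m(\theta)=\E[\ell_t(\theta)\mid\be(t),\dots,\be(t-m+1)],\qquad
 \ell_t^0=\cL,\qquad \Delta_t^k=\ell_t^{k+1}-\ell_t^k .
\]
Thus $\Delta_t^k$ is the contribution of the noise at lag $k$.

\begin{assumption}[Fading memory in $L^p$]\label{as:mem}
For some $p\in[2,\infty]$, each $\ell_0(\theta)$ lies in $L^p$, and there are
$\Lambda,\sigma>0$, $T\ge1$ and $G\ge0$ such that, for all $m\ge0$ and $N\ge1$,
\[
 \|\Lip(\ell_0)\|_p\le\Lambda,\qquad
 \sum_{k\ge m}a_k\le\sigma e^{-m/T},\qquad
 \Big\|\sup_\Theta|\hL-V_N|\Big\|_p\le\frac GN,
\]
where $a_k=\|\sup_\Theta|\Delta_0^k|\,\|_p$.
\end{assumption}

Here $\Lambda$ and $\sigma$ measure sensitivity to the parameter and to the
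noise, $T$ is the memory time, and $G$ is the cost of the initial transient.

\begin{lemma}\label{lem:si}
Assumption~\ref{as:si} implies Assumption~\ref{as:mem} for $p=\infty$, and hence
for every $p$, with
\[
 \Lambda=L_\ell\bar\Gamma,\quad
 \sigma=4C_eL_\ell\Gamma_g(1+2\bar\Gamma),\quad
 T=\frac{2}{1-\max\{\tau_g,\bar\tau\}},\quad
 G=\frac{L_\ell\bar L_1\bar C_0\operatorname{diam}\mathbb S}{1-\bar\tau}.
\]
\end{lemma}

For parameter estimation we use Assumption 5.1 of \cite{PLLD}.

\begin{assumption}[Quadratic growth]\label{as:qg}
There is $\mu>0$ such that $\cE(\theta)\ge\mu\|\theta-\theta_*\|^2$ for all
$\theta\in\Theta$.
\end{assumption}

\section{Main result}

For $N\ge1$, $\delta\in(0,1)$ and $p\in[2,\infty)$, set
\[
 \varepsilon=\delta^{-1/p}\sqrt{\frac{d+p}{N}},\qquad
 r_\circ=\frac{\sigma}{\Lambda\sqrt T},\qquad
 \Psi(x)=\min\{x,1\}\sqrt{1+|\ln x|}.
\]

\begin{theorem}[Global and local PAC bound]\label{thm:pac}
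Let Assumption~\ref{as:mem} hold for some $p\in[2,\infty)$. With probability at
least $1-\delta$,
\begin{equation}\label{eq:global}
 \sup_\Theta|\cL-\hL|\le
 112\,\sigma\varepsilon\sqrt{1+\ln_+(R/r_\circ)}+\delta^{-1/p}\frac GN .
\end{equation}
Moreover, for each $\theta_0\in\Theta$ and $r>0$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:local}
 \sup_{\theta\in\Theta,\ \|\theta-\theta_0\|\le r}
 \big|(\cL-\hL)(\theta)-(\cL-\hL)(\theta_0)\big|
 \le110\,\sigma\varepsilon\,\Psi(r/r_\circ)+2\delta^{-1/p}\frac GN .
\end{equation}
\end{theorem}

If Assumption~\ref{as:mem} holds for $p=\infty$, as it does in the setting of
\cite{PLLD}, we may apply the theorem with $p=\max\{2,\ln(1/\delta)\}$. For
$\delta\le1/4$ this gives
\begin{equation}\label{eq:bounded}
 \delta^{-1/p}\le e,\qquad \sqrt{D/N}\le\varepsilon\le4\sqrt{D/N}.
\end{equation}
So \eqref{eq:global} replaces the order $D\ln N/\sqrt N$ of
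\cite[Theorem 5.1]{PLLD} by $\sqrt{D/N}$. We have not optimized the numerical
constants. The proof uses a standard consequence of the smoothness of $\ell_q$
norms (compare \cite{Pinelis}).

\begin{lemma}\label{lem:mart}
Let $p\in[2,\infty)$, and let $\bx_1,\dots,\bx_n$ be martingale differences in
$\R^K$ with $\|\,|\bx_i|_\infty\|_p\le b$. Then
$\|\,|\bx_1+\dots+\bx_n|_\infty\|_p\le e\,b\sqrt{n(p+\ln K)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Let $Z=V_N-\cL$, and define
\[
 \omega(r)=\inf_{m\in\{0,1,\dots\}}\big\{\Lambda r\sqrt m+\sigma e^{-m/T}\big\},
 \qquad
 W(r)=\sup_{\theta\in\Theta,\ \|\theta-\theta_0\|\le r}|Z(\theta)-Z(\theta_0)|.
\]

\emph{Step 1: finitely many increments.}
We claim that any $K$ pairs with $\|\theta_i-\theta_i'\|\le r$ satisfy
\begin{equation}\label{eq:incr}
 \Big\|\max_{i\le K}|Z(\theta_i)-Z(\theta_i')|\Big\|_p
 \le2e\,\omega(r)\sqrt{\frac{p+\ln K}{N}}.
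\end{equation}
By martingale convergence, for each $m\ge0$ and each $\theta$ we have in $L^p$
\begin{equation}\label{eq:split}
 NZ=\sum_{t=0}^{N-1}(\ell_t^m-\cL)+\sum_{k\ge m}\sum_{t=0}^{N-1}\Delta_t^k .
\end{equation}
To each summand attach the vector of its $K$ increments.

The first sum vanishes if $m=0$. Otherwise, split it into residue classes modulo
$m$, of sizes $n_1,\dots,n_m$. Within a class the vectors are independent and
centered, and their maximum norms are at most $2\Lambda r$ in $L^p$. Since
$\sum_j\sqrt{n_j}\le\sqrt{mN}$, Lemma~\ref{lem:mart} bounds the contribution of
this sum by $2e\Lambda r\sqrt{mN(p+\ln K)}$.

For fixed $k$, the variable $\Delta_t^k$ is a function of $\{\be(s):s\ge t-k\}$
and has conditional mean zero given $\{\be(s):s>t-k\}$. These variables are
therefore martingale differences when $t$ runs backwards. By
Lemma~\ref{lem:mart}, their sum contributes at most $2ea_k\sqrt{N(p+\ln K)}$.
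Summing over $k\ge m$ and optimizing $m$ proves \eqref{eq:incr}. The same
argument at a single point, with $m=0$, gives
\begin{equation}\label{eq:point}
 \|Z(\theta_0)\|_p\le e\sigma\sqrt{p/N}.
\end{equation}

\emph{Step 2: chaining.}
Put $r_j=re^{1-2^j}$ and $\mathcal N_0=\{\theta_0\}$. For $j\ge1$, let
$\mathcal N_j$ be a maximal $r_j$-separated subset of
$\{\theta\in\Theta:\|\theta-\theta_0\|\le r\}$. Comparing volumes gives
$\ln|\mathcal N_j|\le d\ln(3r/r_j)\le d2^{j+1}$. Link each point of
$\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. These links have length
at most $r_j$. Apply \eqref{eq:incr} at each level. Since $Z$ is continuous,
passing to the limit yields
\begin{equation}\label{eq:chain}
 \|W(r)\|_p\le4e\sqrt{\frac{d+p}{N}}\;\Omega(r),\qquad
 \Omega(r)=\sum_{j\ge0}2^{j/2}\omega(r_j).
\end{equation}

\emph{Step 3: the sum $\Omega$.}
Let $x=r/r_\circ$. If $x\le1$, the choice
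$m=\lceil T\ln(1/x)\rceil\le T\ln(e/x)$ gives $\omega(r)\le2\sigma\Psi(x)$.
Also $\Psi(xe^{1-2^j})\le2^{j/2}e^{1-2^j}\Psi(x)$ and $\sum_j2^je^{1-2^j}<2$.
Hence $\Omega(r)\le4\sigma\Psi(x)$.

If $x>1$, let $J$ be the least integer with $2^J\ge\ln(ex)$, so that
$2^J\le2\Psi(x)^2$. Since $\omega\le\sigma$, the terms with $j<J$ add up to at
most $3\sigma2^{J/2}$. Since $r_{J+i}\le r_\circ e^{1-2^i}$ and $\omega$ is
nondecreasing, the others add up to at most
$2^{J/2}\Omega(r_\circ)\le4\sigma2^{J/2}$. In both cases
$\Omega(r)\le10\sigma\Psi(x)$, and therefore
\begin{equation}\label{eq:W}
 \|W(r)\|_p\le40e\,\delta^{1/p}\sigma\varepsilon\,\Psi(r/r_\circ).
\end{equation}

\emph{Step 4: conclusion.}
The left side of \eqref{eq:global} is at most
$|Z(\theta_0)|+W(R)+\sup_\Theta|\hL-V_N|$. That of \eqref{eq:local} is at most
$W(r)+2\sup_\Theta|\hL-V_N|$. Bound their $L^p$ norms by \eqref{eq:point} and
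\eqref{eq:W}, and apply Markov's inequality to the $p$th powers.
\end{proof}

On the event \eqref{eq:global}, $\cE(\hat\theta_N)$ is at most twice the right
side of \eqref{eq:global}. This already improves \cite[Theorem 5.2]{PLLD}. Under
quadratic growth the local bound gives much more. The next inequality is uniform
in $\theta$, so it also covers algorithms that minimize $\hL$ only approximately.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let Assumption~\ref{as:mem} hold for some $p\in[2,\infty)$, together with
Assumption~\ref{as:qg}. With probability at least $1-2\delta$,
\[
 \cE(\theta)\le2\big(\hL(\theta)-\hL(\theta_*)\big)+\varrho_N
 \qquad\text{for all }\theta\in\Theta,
\]
where
\begin{equation}\label{eq:rate}
 \varrho_N=880^2\,\frac{\Lambda^2T\varepsilon^2}{\mu}
 \Big(1+\ln_+\frac{\mu\sigma}{\Lambda^2T\varepsilon}\Big)
 +4\delta^{-1/p}\frac GN .
\end{equation}
If, in addition, for some $\Lambda_1>0$,
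\begin{equation}\label{eq:smooth}
 \sum_{k\ge0}\|\Lip(\Delta_0^k)\|_p\le\Lambda_1,
\end{equation}
then the first term of $\varrho_N$ may be replaced by
$176^2\Lambda_1^2\varepsilon^2/\mu$.
\end{theorem}

\begin{proof}
Take $\theta_0=\theta_*$ in the definition of $W$. Put
$\bar r=\Lambda\sqrt T\varepsilon/\mu$ and
$\rho=880\,\bar r\sqrt{1+\ln_+(r_\circ/\bar r)}$. Since
$\Psi(x)\le x\sqrt{1+\ln_+(1/x)}$ for all $x>0$, inequality \eqref{eq:W} gives
\begin{equation}\label{eq:linear}
 \|W(r)\|_p\le\delta^{1/p}\mu\rho r/8\qquad(r\ge\rho).
\end{equation}
Hence $\bP\big(W(2^j\rho)>\mu4^j\rho^2/8\big)\le\delta2^{-jp}$. With probability
at least $1-\delta$, none of these events occurs for $j\ge1$. Given $\theta$,
use the least $j\ge1$ with $\|\theta-\theta_*\|\le2^j\rho$ to get
\[
 |Z(\theta)-Z(\theta_*)|\le\tfrac\mu2\max\{\rho^2,\|\theta-\theta_*\|^2\}
 \le\tfrac12\big(\mu\rho^2+\cE(\theta)\big).
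\]
It follows that $\cE(\theta)\le2(V_N(\theta)-V_N(\theta_*))+\mu\rho^2$. Outside
a further event of probability at most $\delta$, we have
$\sup_\Theta|\hL-V_N|\le\delta^{-1/p}G/N$. This proves the first claim.

Under \eqref{eq:smooth}, take $m=0$ in \eqref{eq:split} and bound the increments
of $\Delta_t^k$ by $r\Lip(\Delta_t^k)$. Then \eqref{eq:incr} and
\eqref{eq:chain} hold with $\omega(r)=\Lambda_1r$, for which
$\Omega(r)\le2\Lambda_1r$. So \eqref{eq:linear} holds with
$\rho=176\Lambda_1\varepsilon/\mu$, and the rest is unchanged.
\end{proof}

Taking $\theta=\hat\theta_N$ and using \eqref{eq:bounded} gives the following.

\begin{corollary}[Parameter estimation]\label{cor:param}
Under the assumptions of Theorem~\ref{thm:oracle}, with probability at least
$1-2\delta$,
\[
 \mu\|\hat\theta_N-\theta_*\|^2\le\cE(\hat\theta_N)\le\varrho_N .
\]
If Assumption~\ref{as:mem} holds for $p=\infty$, in particular under
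Assumption~\ref{as:si}, then for $\delta\le1/4$ one may take
\[
 \varrho_N=C\,\frac{\Lambda^2TD}{\mu N}
 \Big(1+\ln_+\frac{\mu\sigma\sqrt N}{\Lambda^2T\sqrt D}\Big)+\frac{4eG}{N}.
\]
\end{corollary}

We now show that these bounds cannot be improved. An estimator is any measurable
function of $\bw(0),\dots,\bw(N-1)$. It may depend on $\delta$ and on the family
of data laws.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $d\ge1$ and $T\ge1$ there are a predictor \eqref{eq:pred}, with
$\Theta$ the unit ball of $\R^d$, and a family $\mathcal P$ of laws of i.i.d.\
data, such that the following hold for the quadratic loss.
\begin{enumerate}
\item[(a)] Every law in $\mathcal P$ satisfies Assumption~\ref{as:si} with
predictor constants $(1,e^{-1/T},1,15,6)$. It satisfies Assumption~\ref{as:mem}
with $p=\infty$, the given $T$, and $(\Lambda,\sigma,G)=(11,C\sqrt T,30T)$. It
satisfies Assumption~\ref{as:qg} with $\mu=1/4$.
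\item[(b)] Let $\delta\le1/4$, $N\ge TD$ and $\kappa=TD/N$. For all estimators
$\tilde\cL$ of the function $\cL$ and $\tilde\theta$ of $\theta_*$,
\[
 \sup_{\bP\in\mathcal P}\bP\Big(\sup_\Theta|\cL-\tilde\cL|\ge c\sqrt\kappa\Big)
 >\delta,\qquad
 \sup_{\bP\in\mathcal P}\bP\Big(\|\tilde\theta-\theta_*\|^2\ge
 c\,\kappa\ln\frac e\kappa\Big)>\delta .
\]
\item[(c)] There is a single law $\bP_0\in\mathcal P$ under which PEM satisfies
\[
 \liminf_{N\to\infty}\bP_0\big(\|\hat\theta_N-\theta_*\|^2\ge(\ln N)/N\big)>0 .
\]
\end{enumerate}
\end{theorem}

For the constants in (a), Theorem~\ref{thm:pac} and Corollary~\ref{cor:param}
give $C\sqrt\kappa$ and $C\kappa\ln(e/\kappa)$. The upper and lower bounds thus
agree up to absolute constants for all $N\ge TD$. By quadratic growth, so do the
bounds on the excess risk of $\Theta$-valued estimators. The unit ball also
meets the volume condition \cite[Assumption 4.4]{PLLD}.

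The idea is as follows. Exponential stability allows a change of size $r$ in the
parameter to alter the loss by $r$ times any bounded function of the last
$m\approx T\ln(1/r)$ inputs. We take a majority vote, which turns an undetectable
bias $\eta\approx N^{-1/2}$ of the inputs into a bias $\eta\sqrt m$. The
minimizer then moves by $\eta\sqrt m$.

\begin{proof}
\emph{Step 1: the data.}
For every $n$, the set $\{\pm n^{-1/2}\}^n$ contains at least $e^{n/8}$ points
at mutual distance at least $1$. To see this, take a maximal set with Hamming
distances above $n/4$. By Hoeffding's inequality, a Hamming ball of radius $n/4$
contains at most a fraction $e^{-n/8}$ of the cube.

Choose such unit vectors $x_1,\dots,x_K\in\R^d$, so that
$\max\{2,e^{d/8}\}\le K\le2^d$. Choose also a set $\mathbb A$ of $2^{d+1}$ such
unit vectors in $\R^{6(d+1)}$. Label $\mathbb A$ by $\{\pm1\}^{d+1}$, and let
$\chi_1,\dots,\chi_K:\mathbb A\to\{\pm1\}$ be distinct nonconstant parity
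functions of the label. Under the uniform law they are centered and orthonormal.
Put $\chi_v(0)=0$.

The family $\mathcal P$ consists of the laws $\bP_{v,\eta}$ with $1\le v\le K$
and $0\le\eta\le1/2$. Under $\bP_{v,\eta}$, we have $\by(t)=0$, and the $\bu(t)$
are i.i.d.\ on $\mathbb A$ with probabilities $(1+\eta\chi_v(u))/|\mathbb A|$.
Then $\chi_v(\bu(t))$ has mean $\eta$, and $\chi_{v'}(\bu(t))$ has mean $0$ for
$v'\ne v$. Write $\bP_0$ for the law with $\eta=0$. These data come from the
class \SI{} generator $f_g=0$, $g_g(s,u)=(0,u)$, driven by $\be=\bu$.

\emph{Step 2: the loss.}
Let $\tau=e^{-1/T}$. For $z\in(0,1]$, let $m(z)$ be the least odd integer with
$m(z)\ge T\ln(e/z)$. Define
\[
 b_v(\theta)=\Big(\|\theta\|-2\big\|\theta-\|\theta\|x_v\big\|\Big)_+ .
\]
Each $b_v$ is $5$-Lipschitz and satisfies $b_v(rx_v)=r$ for $r\ge0$. We have
$b_v(\theta)\le\langle\theta,x_v\rangle_+$, because
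$\|\theta\|-\langle\theta,x_v\rangle\le\|\theta-\|\theta\|x_v\|$. Since the
$x_v$ are $1$-separated, at most one $b_v(\theta)$ is nonzero.

For a history $h=(h_1,h_2,\dots)$ with entries in $\mathbb A\cup\{0\}$, where
$h_k$ is the input at lag $k$, set
\begin{equation}\label{eq:F}
 F(h,\theta)=2+\frac{\|\theta\|^2}{2}
 -\sum_{v=1}^K\int_0^{b_v(\theta)}
 \sign\Big(\sum_{k=1}^{m(z)}\chi_v(h_k)\Big)\,dz .
\end{equation}
Then $1\le F\le4$. The function $F$ is $11$-Lipschitz in $\theta$, since a
comparison of two parameters involves at most two of the integrals. If
$m(z)\ge k$, then $T\ln(e/z)>k-2$, so $z<e^2\tau^{k-1}$. Consequently, if $h$
and $h'$ agree at all lags below $k$, then
\begin{equation}\label{eq:fade}
 |F(h,\theta)-F(h',\theta)|\le2e^2\tau^{k-1}\le15\,\tau^{k-1}.
\end{equation}

\emph{Step 3: a state-space realization.}
Let $J=\lceil2T\rceil$, and consider the linear system with state
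$s=(s_1,\dots,s_J)$ given by
\[
 s_1(t+1)=\tau s_J(t)+u(t),\qquad
 s_j(t+1)=\tau s_{j-1}(t)\quad(2\le j\le J),\qquad \hat s_0=0.
\]
Its state matrix is $\tau$ times a permutation matrix. So \eqref{eq:iss} holds
with $C_0=L=1$, and the ball $\mathbb S$ of radius $1/(1-\tau)$ is invariant for
$\|u\|\le1$. The steady state after the history $h$ is
$s_j(h)=\sum_{i\ge0}\tau^{j-1+iJ}h_{j+iJ}$.

Distinct symbols of $\mathbb A\cup\{0\}$ are at distance between $1$ and $2$.
If $h$ and $h'$ first differ at lag $k$, the block $j\equiv k\pmod J$ therefore
gives
\[
 \|s(h)-s(h')\|\ge\tau^{k-1}\Big(1-\frac{2\tau^J}{1-\tau^J}\Big)
 \ge\frac{\tau^{k-1}}2 ,
\]
where we used $\tau^J\le e^{-2}$. By \eqref{eq:fade}, $F$ is a function of
$(s(h),\theta)$ that is $1$-Lipschitz for the metric
$30\|s-s'\|+11\|\theta-\theta'\|$. A real Lipschitz function on a subset of a
metric space extends to the whole space with the same constant \cite{McShane}.
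Extend $F$ to $\mathbb S\times\Theta$, clip it to $[1,4]$, and call the result
$\tilde F$. Define
\[
 \hat g(s,u,\theta)=\|u\|\sqrt{\tilde F(s,\theta)},\qquad\|u\|\le1.
\]
This map takes values in $[0,2]$ and vanishes at $u=0$. It is $15$-Lipschitz in
$s$ and $6$-Lipschitz in $(u,\theta)$. So Assumption~\ref{as:si} holds.

The steady-state quadratic loss is
$\ell_t(\theta)=F\big((\bu(t-1),\bu(t-2),\dots),\theta\big)$, which gives
$\Lambda=11$. Starting the predictor at time $0$ replaces the entries at lags
above $t$ by $0$. By \eqref{eq:fade}, we may take $G=30T\ge15/(1-\tau)$.

\emph{Step 4: the memory coefficients.}
Consider the majority of an odd number $m$ of i.i.d.\ signs with mean in
$[0,1/2]$. Condition on the first $k\le m$ signs. Flipping the $k$th changes the
conditional mean by twice the probability that the last $m-k$ signs have one
prescribed sum. By the usual bound on binomial point probabilities, this is at
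most $C(m-k+1)^{-1/2}$. At most one integral in \eqref{eq:F} is present for each
$\theta$. Hence $a_0=0$ and
\[
 a_k\le C\int_{\{z:\,m(z)\ge k\}}(m(z)-k+1)^{-1/2}\,dz\qquad(k\ge1).
\]
Since $m(z)+1\le T\ln(e^4/z)$, for every $n\ge0$ we obtain
\[
 \sum_{k\ge n}a_k\le C\int_0^1\sqrt{(m(z)+1-n)_+}\,dz
 \le C\sqrt T\int_0^\infty\sqrt{\ln_+(e^{4-n/T}/z)}\,dz
 \le C\sqrt T\,e^{-n/T}.
\]

\emph{Step 5: the true error.}
Let $\beta_m$ be the mean of the majority of $m=2n+1$ i.i.d.\ signs with mean
$\eta$. Generate the signs by comparing uniform variables on $[-1,1]$ with
$\eta$. The median of these variables has density proportional to $(1-x^2)^n$,
so
\[
 \beta_m=\int_0^\eta(1-x^2)^n\,dx\Big/\int_0^1(1-x^2)^n\,dx .
\]
This is nondecreasing in $n$, because multiplying a density on $[0,1]$ by the
decreasing function $1-x^2$ moves mass towards $0$. The numerator is at least
$\frac12\min\{\eta,m^{-1/2}\}$. The denominator equals
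$\int_0^{\pi/2}\cos^m x\,dx\le\sqrt{\pi/(2m)}$. Thus
\begin{equation}\label{eq:beta}
 \beta_m\ge\tfrac13\min\{1,\eta\sqrt m\}.
\end{equation}
Under $\bP_{v,\eta}$, the majorities with index $v'\ne v$ have mean zero. With
$b=b_v(\theta)$, this gives
\[
 \cL(\theta)=2+\varphi(b)+\frac{\|\theta\|^2-b^2}{2},\qquad
 \varphi(b)=\frac{b^2}2-\int_0^b\beta_{m(z)}\,dz .
\]
The map $z\mapsto\beta_{m(z)}$ is nonincreasing, so $\varphi$ is $1$-strongly
convex on $[0,1]$. Let $r_*$ be its minimizer, which does not depend on $v$.
Then $\varphi(b)-\varphi(r_*)\ge(b-r_*)^2/2$, and hence
\[
 \cL(\theta)-\cL(r_*x_v)\ge\tfrac12\big(\|\theta\|^2-2br_*+r_*^2\big)
 \ge\tfrac14\|\theta-r_*x_v\|^2 .
\]
The last step uses $b\le\langle\theta,x_v\rangle$ if $b>0$, and the triangle
inequality if $b=0$. So $\theta_*=r_*x_v$ and $\mu=1/4$. This completes (a).

Next suppose $\gamma=\eta\sqrt T\in(0,1]$. Then $\Psi(\gamma)\le\sqrt\gamma$.
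For $z\le\Psi(\gamma)$ we therefore have
$\eta^2m(z)\ge\gamma^2\ln(e/z)\ge\Psi(\gamma)^2/2$, and \eqref{eq:beta} gives
$\beta_{m(z)}>\Psi(\gamma)/5$. So $\varphi$ is strictly decreasing on
$[0,\Psi(\gamma)/5]$, and
\begin{equation}\label{eq:rstar}
 r_*\ge\tfrac15\,\gamma\sqrt{\ln(e/\gamma)} .
\end{equation}
Since $m(z)\ge T$, inequality \eqref{eq:beta} also gives
\begin{equation}\label{eq:sep}
 \cL(x_v)\le\tfrac52-\tfrac\gamma3,\qquad
 \cL(x_{v'})=\tfrac52\quad(v'\ne v).
\end{equation}

\emph{Step 6: proof of (b).}
Take $\eta=\frac19\sqrt{D/N}$, so that $\gamma=\sqrt\kappa/9$. We claim that
every estimator $\tilde v$ of the index has $\bP_{v,\eta}(\tilde v\ne v)>\delta$
for some $v$. Choose $v$ with $\pi_0=\bP_0(\tilde v=v)\le1/K$, and suppose that
$\pi_1=\bP_{v,\eta}(\tilde v=v)\ge1-\delta$. The two Kullback--Leibler
divergences between the laws of the sample add up to
$\frac{N\eta}2\ln\frac{1+\eta}{1-\eta}\le2N\eta^2$. By data processing,
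\[
 \frac{2D}{81}=2N\eta^2\ge(\pi_1-\pi_0)\ln\frac{\pi_1(1-\pi_0)}{\pi_0(1-\pi_1)}
 \ge\frac14\ln\frac{3K}{8\delta}\ge\frac D{32}.
\]
The last step uses $\ln K\ge d/8$ and $\ln(8/3)\le\frac34\ln(1/\delta)$. This
contradiction proves the claim.

Let $\tilde v$ minimize $\tilde\cL(x_v)$. By \eqref{eq:sep}, it is correct
whenever $\sup_\Theta|\cL-\tilde\cL|<\gamma/6$, which proves the first bound.
Next let $\tilde v$ minimize $\|\tilde\theta-r_*x_v\|$. It is correct whenever
$\|\tilde\theta-\theta_*\|<r_*/2$. By \eqref{eq:rstar},
$r_*^2\ge c\kappa\ln(e/\kappa)$, which proves the second bound.

\emph{Step 7: proof of (c).}
Put $\lambda_N=\sqrt{(\ln N)/N}$. By (a) and Corollary~\ref{cor:param} with
$\delta=1/4$, there is $C_1=C_1(d,T)\ge1$ such that, for all $N\ge2$ and all laws
in $\mathcal P$, the event $\|\hat\theta_N-\theta_*\|\le C_1\lambda_N$ has
probability at least $1/2$. Take $\eta=20C_1/\sqrt N$. For large $N$,
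\eqref{eq:rstar} gives $r_*\ge2C_1\lambda_N$. The event
$A_N=\{\|\hat\theta_N\|\ge\lambda_N\}$ then has $\bP_{1,\eta}(A_N)\ge1/2$.

Under $\bP_0$, the likelihood ratio of the sample has second moment
$(1+\eta^2)^N\le e^{400C_1^2}$. By the Cauchy--Schwarz inequality,
$\bP_0(A_N)\ge\frac14e^{-400C_1^2}$. Since $\theta_*=0$ under $\bP_0$, this
proves (c).
\end{proof}

\begin{remark}[Without quadratic growth]
Delete the term $\|\theta\|^2/2$ from \eqref{eq:F}. Steps 1--4 remain valid.
Under $\bP_{v,\eta}$, every $\theta$ with $b_v(\theta)=0$ now has
$\cE(\theta)\ge\gamma/3$. By the claim in Step 6, every $\Theta$-valued
estimator has excess risk at least $\sqrt\kappa/27$, with probability above
$\delta$, under some law. So the oracle inequality implied by \eqref{eq:global}
is optimal when Assumption~\ref{as:qg} is dropped.
\end{remark}

\section{Bounds for (bi)linear systems and the $H_2$ norm}\label{sec:linear}

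Consider the quadratic loss and the systems
\begin{align*}
 \bs(t+1)&=A(\bxi(t))\bs(t)+B(\bxi(t))\be(t), & \bw(t)&=C_g\bs(t)+\be(t),\\
 \hat\bs(t+1)&=\hat A_\theta(\bxi(t))\hat\bs(t)+\hat B_\theta(\bxi(t))\bw(t),
 & \hat\by(t)&=\hat C_\theta\hat\bs(t),
\end{align*}
with $\hat s_0=0$. For linear systems $\bxi=0$. For bilinear systems $\bxi=\bu$
is a bounded subvector of $\be$. We assume that all matrices are uniformly
bounded, that those of the predictor are Lipschitz in $\theta$ uniformly in
$\xi$, and that $\|A(\xi)\|,\|\hat A_\theta(\xi)\|\le\tau<1$. After a linear
change of state coordinates, both examples of \cite[Section 6]{PLLD} have this
form. Here the noise may be unbounded.

\begin{lemma}\label{lem:lin}
Let $p\in[2,\infty]$ and $\|\be(0)\|_{2p}<\infty$. Then Assumption~\ref{as:mem}
and \eqref{eq:smooth} hold with
$\Lambda=\Lambda_1=\sigma=G=C'\|\be(0)\|_{2p}^2$. The constants $C'$ and $T$
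depend only on $\tau$ and on the bounds and Lipschitz constants of the matrices.
\end{lemma}

Below, the implied constants depend on these quantities and on $R$, $\mu$ and
$\|\be(0)\|_{2p}$.

\begin{corollary}\label{cor:lin}
Each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}
\item[(a)] If $\|\be(0)\|_{2p}<\infty$ for some $p\in[2,\infty)$, then
$\sup_\Theta|\cL-\hL|=O\big(\delta^{-1/p}\sqrt{(d+p)/N}\big)$.
\item[(b)] If Assumption~\ref{as:qg} also holds, then $\cE(\hat\theta_N)$ and
$\|\hat\theta_N-\theta_*\|^2$ are $O\big(\delta^{-2/p}(d+p)/N\big)$.
\item[(c)] Let $\be$ be bounded ($p=\infty$), and let
$\by(t)-\hat\by_{\theta_*}(t)$ be centered and independent of $\{\be(s):s<t\}$.
Then, without Assumption~\ref{as:qg}, for $N\ge3$,
\[
 \cE(\hat\theta_N)=O\Big(\frac{(d\ln N+\ln(1/\delta))\ln N}{N}\Big).
\]
\end{enumerate}
\end{corollary}

Parts (a) and (b) follow from Lemma~\ref{lem:lin} and
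Theorems~\ref{thm:pac}--\ref{thm:oracle}. They do not require the true system to
lie in the model class. Part (c) follows from a routine blocking argument, given
in the Appendix.

Let $M_\theta$ denote the Markov parameters of the predictor. For realizable,
persistently excited systems, \cite[Section 6]{PLLD} shows that
$\cE(\theta)\ge m_x\|M_\theta-M_{\theta_*}\|_{H_2}^2$, where $m_x>0$ is the
excitation constant. Part (c) therefore improves the squared $H_2$ error in
\cite[Corollaries 6.1 and 6.2]{PLLD} from $O(\ln N/\sqrt N)$ to $O(\ln^2N/N)$
under the same hypotheses. With quadratic growth, part (b) gives $O(1/N)$.

\section{Conclusions}

For class \SI{} models, the worst-case generalization gap has order
$\sqrt{D/N}$. Under quadratic growth, the minimax excess risk and squared
parameter error have order $(D/N)\ln(eN/D)$, and PEM attains it. The logarithm
arises because small changes of the parameter can act through long stretches of
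the past. Condition \eqref{eq:smooth} excludes this and restores the classical
rate. We have not determined the best dependence on $\delta$ for heavy-tailed
noise, and we do not claim that the logarithms in Corollary~\ref{cor:lin}(c) are
necessary.

\appendix
\section{Technical appendix}

Given $k$, a prime marks a quantity computed after replacing $\be(-k)$ by an
independent copy. By independence,
\begin{equation}\label{eq:couple}
 \Delta_0^k=\E[\ell_0-\ell_0'\mid\be(0),\dots,\be(-k)].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:si}]
Let $\alpha_k$ and $\bar\alpha_k$ be the coefficients in \eqref{eq:gain} for the
generator and the predictor. Applying \eqref{eq:gain} to the predictor inputs
$(\bw,\theta_1)$ and $(\bw,\theta_2)$ gives the value of $\Lambda$. By
\eqref{eq:iss},
\[
 \|\hat\by_\theta(t\mid0)-\hat\by_\theta(t)\|\le
 \bar L_1\bar C_0\bar\tau^t\operatorname{diam}\mathbb S,
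\]
and summing over $t$ gives the value of $G$.

Replacing $\be(-k)$ changes $\bw(-j)$ by at most $2C_e\alpha_{k-j}$ for
$j\le k$, and leaves it unchanged for $j>k$. By \eqref{eq:gain} and
\eqref{eq:couple},
\[
 a_k\le2C_eL_\ell\Big(\alpha_k+\sum_{j=0}^k\bar\alpha_j\alpha_{k-j}\Big).
\]
Let $z=2/(1+\max\{\tau_g,\bar\tau\})$. Then $z\le2$ and
$z/(1-\tau_gz)\le2/(1-\tau_g)$, so $\sum_k\alpha_kz^k\le2\Gamma_g$. Likewise
$\sum_k\bar\alpha_kz^k\le2\bar\Gamma$. Hence $\sum_ka_kz^k\le\sigma$. Since
$1/z=1-1/T\le e^{-1/T}$, we get $\sum_{k\ge m}a_k\le\sigma e^{-m/T}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $q=p+\ln K$, so that $|x|_\infty\le|x|_q\le e|x|_\infty$ on $\R^K$. Put
$S_i=\bx_1+\dots+\bx_i$. Fix $i$ and $\zeta>0$, and for $s\in[0,1]$ define
\[
 \nu(s)=\big(\zeta+|S_{i-1}+s\bx_i|_q^q\big)^{1/q},\qquad
 \Phi(s)=\big(\E\,\nu(s)^p\big)^{2/p}.
\]
H\"older's inequality gives $\partial_s^2\nu^q\le q(q-1)\nu^{q-2}|\bx_i|_q^2$.
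Since $p\le q$, the function $\nu^p$ is a concave increasing function of
$\nu^q$, so
\[
 \partial_s^2\nu^p\le\tfrac pq\,\nu^{p-q}\,\partial_s^2\nu^q
 \le p(q-1)\nu^{p-2}|\bx_i|_q^2 .
\]
The first two derivatives of $\nu^p$ are dominated by a multiple of
$(1+|S_{i-1}|_q+|\bx_i|_q)^p$, so we may differentiate under the expectation.
Concavity of $x\mapsto x^{2/p}$ and H\"older's inequality give
\[
 \partial_s^2\Phi\le2(q-1)(\E\nu^p)^{2/p-1}\,\E\big[\nu^{p-2}|\bx_i|_q^2\big]
 \le2(q-1)\big\|\,|\bx_i|_q\big\|_p^2 .
\]
The martingale property gives $\partial_s\Phi(0)=0$. Taylor's formula and
$\zeta\to0$ yield
$\|\,|S_i|_q\|_p^2\le\|\,|S_{i-1}|_q\|_p^2+(q-1)e^2b^2$. Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
For a matrix-valued function $f$ of $\theta$, let $[f]=\sup_\Theta\|f\|+\Lip(f)$.
This norm satisfies $[fg]\le[f][g]$. Fix $\tau<\tau_1<\tau_2<1$, and allow $C'$
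to change from line to line. Unrolling the recursions gives
\[
 \bw(t)=\sum_{i\ge0}Q_i(t)\be(t-i),\qquad
 \hat\by_\theta(t)=\sum_{j\ge1}X_j(t)\bw(t-j).
\]
Here $\|Q_i(t)\|\le C'\tau_1^i$, the matrix $Q_i(t)$ depends only on
$\bxi(t-1),\dots,\bxi(t-i)$, and
\[
 X_j(t)=\hat C_\theta\hat A_\theta(\bxi(t-1))\cdots
 \hat A_\theta(\bxi(t-j+1))\hat B_\theta(\bxi(t-j)).
\]
Changing $\theta$ in one factor at a time gives $[X_j(t)]\le C'\tau_1^j$. The
prediction error is therefore
\[
 \mathbf z=\by(0)-\hat\by_\theta(0)=\sum_{k\ge0}U_k\be(-k),\qquad
 [U_k]\le C'\tau_2^k,
\]
where $U_k$ depends only on $\theta$ and $\bxi(-1),\dots,\bxi(-k)$. Replacing
$\be(-k)$ leaves the terms with index below $k$ unchanged. Hence
\[
 \|[\mathbf z]\|_{2p}\le C'\|\be(0)\|_{2p},\qquad
 \|[\mathbf z-\mathbf z']\|_{2p}\le C'\tau_2^k\|\be(0)\|_{2p}.
\]
We have $\ell_0=\|\mathbf z\|^2$ and
$\ell_0-\ell_0'=\langle\mathbf z-\mathbf z',\mathbf z+\mathbf z'\rangle$. The
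Cauchy--Schwarz inequality and \eqref{eq:couple} give
\[
 \|[\ell_0]\|_p\le C'\|\be(0)\|_{2p}^2,\qquad
 \|[\Delta_0^k]\|_p\le C'\tau_2^k\|\be(0)\|_{2p}^2 .
\]
This yields $\Lambda$, $\Lambda_1$ and $\sigma$, with $T=1/(1-\tau_2)$. Finally,
$\hat\by_\theta(t)-\hat\by_\theta(t\mid0)=\sum_{j>t}X_j(t)\bw(t-j)$. By the same
factorization, the supremum over $\theta$ of the difference between the two
losses at time $t$ has $L^p$ norm at most $C'\tau_1^t\|\be(0)\|_{2p}^2$. Summing
over $t$ yields $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}(c)]
By Lemma~\ref{lem:lin}, Assumption~\ref{as:mem} holds with $p=\infty$. The
predictions at time $0$ depend only on earlier noise, so
$\cE(\theta)=\E\|\hat\by_\theta(0)-\hat\by_{\theta_*}(0)\|^2$. As all signals
are bounded, there is $B_0>0$ such that
$\E(\ell_0(\theta)-\ell_0(\theta_*))^2\le B_0\cE(\theta)$ for all $\theta$.

Let $m=\lceil T\ln N\rceil$ and $Y_t=\ell_t^m(\theta)-\ell_t^m(\theta_*)$. Then
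$\E Y_t=\cE(\theta)$, $|Y_t|\le\Lambda R$ and $\E Y_t^2\le B_0\cE(\theta)$. Put
$\lambda=1/(2B_0+2\Lambda R)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have
$\E e^{-\lambda Y_t}\le e^{-\lambda\cE(\theta)/2}$. The $Y_t$ are independent
within each residue class modulo $m$, so H\"older's inequality over the classes
gives
\[
 \E\exp\Big(-\frac\lambda m\sum_{t=0}^{N-1}Y_t\Big)
 \le\exp\Big(-\frac{\lambda N\cE(\theta)}{2m}\Big).
\]
Take an $(R/N)$-net of $\Theta$ with at most $(3N)^d$ points. By Markov's
inequality and a union bound, with probability at least $1-\delta$, every point
of the net satisfies
\[
 \frac{\cE(\theta)}2\le\frac1N\sum_{t=0}^{N-1}Y_t
 +\frac{m\big(d\ln(3N)+\ln(1/\delta)\big)}{\lambda N}.
\]
Extending this to all of $\Theta$ costs at most $2\Lambda R/N$. Since
$\sup_\Theta|\ell_t-\ell_t^m|\le\sigma/N$, replacing the average of the $Y_t$ by
$\hL(\theta)-\hL(\theta_*)$ costs at most $2(\sigma+G)/N$. That difference is
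nonpositive at $\theta=\hat\theta_N$, which proves the claim.
\end{proof}

\end{document}
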